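# A Short Convergence Proof for the Dynamic Progressive Hedging Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planning problems under uncertainty are often solved one scenario at a time, with a penalty that pulls the scenario decisions together. The Dynamic Progressive Hedging Algorithm (DPHA) of Lagos lets the weight of this penalty grow. We give a short, self-contained proof of its convergence theorem. Suppose that the scenario costs are convex and lower semicontinuous, that the primal and dual problems have solutions with no duality gap, and that the weights are positive, non-decreasing and bounded. Then the infinite sequences of primal and dual iterates converge to a pair of optimal solutions. The proof consists of one vector identity, one average over the scenarios and one convergent subsequence. It needs no auxiliary saddle function, subdifferential calculus or operator theory. The same identity shortens the central computation of the shortest earlier proof known to us.

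**Keywords:** stochastic programming, progressive hedging, variable penalty, Lagrangian duality

## 1 Introduction

A planner who must act before demands or travel times are known can represent the future by finitely many scenarios. Each scenario is usually manageable alone, and the difficulty is to make them agree on one decision. The Progressive Hedging Algorithm (PHA) of Rockafellar and Wets [15] reaches agreement through multipliers and a quadratic penalty with a fixed weight.

Lagos [7] studies the DPHA, in which the weight may increase between iterations. The main theorem of that paper [7, Theorem 1] states that the primal and dual iterates converge to optimal solutions of the convexified problem. We give a simpler proof of it.

### 1.1 Preliminaries

We follow the notation of [7]. The scenarios $k\in[K]:=\{1,\dots,K\}$ have probabilities $p_k>0$ that sum to one. Let $\mathcal X\subseteq\mathbb R^N$ and $\mathcal Y\subseteq\mathbb R^M$ be the first-stage and second-stage sets. For $x\in\operatorname{conv}(\mathcal X)$, the convexified cost of scenario $k$ is

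$$f_k(x):=\min\{c_k^\intercal y \mid W_ky\ge h_k-T_kx,\ y\in\operatorname{conv}(\mathcal Y)\}.$$

We set $f_k(x)=+\infty$ if $x\notin\operatorname{conv}(\mathcal X)$ or if no $y$ is feasible. Thus $f_k$ is the convex function $F_k^c$ of [7] with the first-stage constraint included. The primal problem is

$$\min_{x\in\mathbb R^N}\ P(x):=\sum_k p_kf_k(x). \tag{1}$$

With $\mathcal D:=\{\Lambda=(\lambda_1,\dots,\lambda_K)\in\mathbb R^{KN}\mid\sum_kp_k\lambda_k=0\}$, the dual problem is

$$\max_{\Lambda\in\mathcal D}\ \underline L^c(\Lambda):=\sum_kp_k\inf_u\{f_k(u)+\lambda_k^\intercal u\}. \tag{2}$$

These are problems (10) and (11) of [7].

### 1.2 Research Motivations and Contributions

One aim of [7] is to explain progressive hedging without monotone operators. Its proof introduces a marginal function $G$ and an augmented saddle function $L_+^\nu$, and passes through four propositions. Shorter arguments are available from the literature on splitting methods. The direct ones estimate the primal and dual errors separately and then reconcile the cross terms.

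Our contribution is to replace that computation by the identity

$$\|a+b+r\|^2+\|r\|^2=\|a\|^2+\|b\|^2+2(a+r)^\intercal(b+r), \tag{3}$$

which is checked by expanding both sides. In a given scenario, let $a$ be the primal error, $b$ the scaled dual error, and $r$ the step away from the current average. Optimality in the subproblem says that the last term of (3) is non-positive. The update rule says that $a+b+r$ is the sum of the two new errors. Averaging then gives the descent inequality.

The theorem and the descent inequality are known, and the closing compactness argument is classical. We claim only the shorter derivation.

Section 2 reviews earlier work. Section 3 contains the proof and relates our statement to the one in [7]. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 Literature Review

For a constant weight, Rockafellar and Wets [15] analyze the PHA through the proximal point algorithm [14]. The method is an instance of the partial inverse method of Spingarn [17], from which we take the idea of adding a primal and a dual vector that are orthogonal. Mahey, Oualibouch and Pham Dinh Tao [10] prove convergence without partial inverses, by decomposing on the graph of a monotone operator.

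The PHA is also a case of Douglas–Rachford splitting, as explained by Bareilles et al. [3], and of the alternating direction method of multipliers (ADMM) [4]. Lions and Mercier [8] show that the Douglas–Rachford map is firmly nonexpansive, and (3) is a close relative of that computation. Svaiter [18, 19] proves a descent inequality for the primal-dual pair. For a constant weight, our Proposition 2 is a special case of it.

Increasing weights were tested by Mulvey and Vladimirou [12]. Convergence of the ADMM with variable penalties goes back at least to Kontogiorgis and Meyer [6] and He, Yang and Wang [5]. The closest work to ours is that of Lorenz and Tran-Dinh [9, Theorem 3.1], who extend Svaiter's argument to step sizes that are bounded away from zero and have summable increments. Their theorem implies Theorem 1 below. Their proof is the shortest earlier one we know that covers variable weights.

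More recent papers treat wider classes of methods. Atenas and Sagastizábal [2] vary the weight in a bundle-like modification of the PHA. Atenas et al. [1] recover variable-step Douglas–Rachford splitting from a theory of relocated fixed-point iterations. Zhang, Yang and Sun [20] analyze an inexact variable-metric PHA. Our proof uses none of these results.

## 3 Dynamic Progressive Hedging Algorithm

We first state the assumption and the algorithm. We then prove the descent inequality and the theorem, and finally discuss the hypotheses.

### 3.1 Algorithm

The particular form of $f_k$ plays no role in the proof, which uses only the following.

**Assumption 1.** *The functions $f_k:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous. Problems (1) and (2) have optimal solutions and the same finite optimal value.*

We call $(x^*,\Lambda^*)\in\mathbb R^N\times\mathcal D$ a *saddle point* if

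$$f_k(x^*)+\lambda_k^{*\intercal}x^*\le f_k(x)+\lambda_k^{*\intercal}x\qquad\text{for all }x\in\mathbb R^N,\ k\in[K]. \tag{4}$$

**Proposition 1.** *Under Assumption 1, the saddle points are exactly the pairs of optimal solutions of (1) and (2).*

*Proof.* For $\Lambda\in\mathcal D$,

$$P(x)-\underline L^c(\Lambda)=\sum_kp_k\Big(f_k(x)+\lambda_k^\intercal x-\inf_u\{f_k(u)+\lambda_k^\intercal u\}\Big).$$

The left side vanishes exactly at optimal pairs. The right side, a sum of non-negative terms, vanishes exactly at saddle points. □

**Algorithm 1 (DPHA).** Take weights $\alpha^\nu>0$, a point $\hat x^0\in\mathbb R^N$ and multipliers $\Lambda^0\in\mathcal D$. For $\nu=0,1,\dots$ and $k\in[K]$, compute

$$x_k^{\nu+1}=\operatorname*{argmin}_x\Big\{f_k(x)+\lambda_k^{\nu\intercal}x+\frac{\alpha^\nu}{2}\|x-\hat x^\nu\|^2\Big\}, \tag{5}$$

$$\hat x^{\nu+1}=\sum_ip_ix_i^{\nu+1},\qquad \lambda_k^{\nu+1}=\lambda_k^\nu+\alpha^\nu(x_k^{\nu+1}-\hat x^{\nu+1}). \tag{6}$$

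In [7], the start is $\Lambda^0=0$, with $\hat x^0$ the weighted average of scenario minimizers. The minimizer in (5) exists and is unique because the objective is proper, lower semicontinuous and strongly convex. By (6), every $\Lambda^\nu$ lies in $\mathcal D$.

### 3.2 Convergence

Let $r_k^\nu:=x_k^{\nu+1}-\hat x^\nu$. The first-order condition for (5) is

$$f_k(x_k^{\nu+1})+(\lambda_k^\nu+\alpha^\nu r_k^\nu)^\intercal(x_k^{\nu+1}-x)\le f_k(x)\qquad\text{for all }x. \tag{7}$$

To obtain it, compare the objective at $x_k^{\nu+1}$ and at $(1-t)x_k^{\nu+1}+tx$, use the convexity of $f_k$, divide by $t$, and let $t\downarrow0$.

**Proposition 2.** *Suppose that Assumption 1 holds and that the weights are positive and non-decreasing. For any saddle point $(x^*,\Lambda^*)$, the quantity*

$$z^\nu:=\|\hat x^\nu-x^*\|^2+\frac1{(\alpha^\nu)^2}\sum_kp_k\|\lambda_k^\nu-\lambda_k^*\|^2$$

*satisfies $z^{\nu+1}\le z^\nu-\sum_kp_k\|r_k^\nu\|^2$ for all $\nu\ge0$.*

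*Proof.* Put $a=\hat x^\nu-x^*$, $b_k=(\lambda_k^\nu-\lambda_k^*)/\alpha^\nu$ and $r_k=r_k^\nu$. Adding (7) at $x=x^*$ to (4) at $x=x_k^{\nu+1}$ gives

$$(a+r_k)^\intercal(b_k+r_k)\le0. \tag{8}$$

The multiplier update in (6) can be written as

$$a+b_k+r_k=(\hat x^{\nu+1}-x^*)+\frac{\lambda_k^{\nu+1}-\lambda_k^*}{\alpha^\nu}. \tag{9}$$

Take squared norms in (9) and average over $k$. The cross term vanishes because $\Lambda^{\nu+1}-\Lambda^*\in\mathcal D$. Using first $\alpha^{\nu+1}\ge\alpha^\nu$, and then (3) and (8), we get

$$z^{\nu+1}\le\sum_kp_k\|a+b_k+r_k\|^2\le\sum_kp_k\big(\|a\|^2+\|b_k\|^2-\|r_k\|^2\big)=z^\nu-\sum_kp_k\|r_k\|^2.\qquad\square$$

**Theorem 1.** *Suppose that Assumption 1 holds, that $0<\alpha^0\le\alpha^1\le\cdots$, and that $\sup_\nu\alpha^\nu<\infty$. Then the iterates $(\hat x^\nu,\Lambda^\nu)$ of Algorithm 1 converge to a pair $(\bar x,\bar\Lambda)$ of optimal solutions of (1) and (2), and $x_k^\nu\to\bar x$ for every $k$.*

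*Proof.* A saddle point exists by Proposition 1. Proposition 2 then shows that $r_k^\nu\to0$ and, since the weights are bounded, that $(\hat x^\nu,\Lambda^\nu)$ is bounded. Choose a subsequence converging to some $(\bar x,\bar\Lambda)\in\mathbb R^N\times\mathcal D$. Along it, $x_k^{\nu+1}=\hat x^\nu+r_k^\nu\to\bar x$ and $\lambda_k^\nu+\alpha^\nu r_k^\nu\to\bar\lambda_k$. By lower semicontinuity, (7) yields

$$f_k(\bar x)+\bar\lambda_k^\intercal(\bar x-x)\le f_k(x)\qquad\text{for all }x\text{ and }k.$$

So $(\bar x,\bar\Lambda)$ is a saddle point, and hence an optimal pair.

Now define $z^\nu$ using this saddle point. It is non-increasing, and it tends to zero along the subsequence because $\alpha^\nu\ge\alpha^0$. Hence $z^\nu\to0$. Since the weights are bounded, $(\hat x^\nu,\Lambda^\nu)\to(\bar x,\bar\Lambda)$, and so $x_k^{\nu+1}=\hat x^\nu+r_k^\nu\to\bar x$. □

### 3.3 Scope of the Theorem

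The proof is now complete. We next check that Theorem 1 has the full strength of [7, Theorem 1].

The assumption displayed in [7] asks only that (1) and (2) have optimal solutions. The proof there also uses the absence of a duality gap, when it treats an optimal pair as a saddle point. It uses lower semicontinuity as well, when it passes to the limit in subgradient inclusions. Both properties are automatic for the models studied in that paper, by the following standard fact, proved in Appendix A.1.

**Proposition 3.** *Let $f_k$ be as in Section 1.1, and let (1) and (2) have optimal solutions with finite values. Assumption 1 holds if either*

*(a) $\operatorname{conv}(\mathcal X)$ and $\operatorname{conv}(\mathcal Y)$ are polyhedra, or*

*(b) $\operatorname{conv}(\mathcal X)$ is compact, and $\operatorname{conv}(\mathcal Y)$ is compact or a polyhedron.*

Case (a) covers all mixed-integer sets defined by finitely many rational linear inequalities, since their convex hulls are polyhedra [11].

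For other proper, convex, lower semicontinuous costs, a zero gap is necessary for the conclusion. Suppose that the iterates converge, with weights as in Theorem 1. Then

$$r_k^\nu=\hat x^{\nu+1}-\hat x^\nu+(\lambda_k^{\nu+1}-\lambda_k^\nu)/\alpha^\nu\to0.$$

Passing to the limit in (7) gives a saddle point, at which $P=\underline L^c$ by the formula in Proposition 1.

Three points in the wording of [7] also need care.

1. When optimal solutions are not unique, the limit is some optimal pair. It cannot be an arbitrarily prescribed one.
2. The weights must be bounded uniformly, as in the proof in [7]. It is not enough that each one is finite.
3. The theorem concerns the infinite sequences. The pseudocode in [7] stops once the vectors $x_k^{\nu+1}$ agree with each other, which can happen too early. A valid test is $r_k^\nu=0$ for all $k$, since (7) then makes $(\hat x^\nu,\Lambda^\nu)$ a saddle point.

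One example establishes the last two points. Take $\mathcal X=[0,10]$ and two equally likely scenarios with costs $3x$ and $-x$, so that the only optimal solution is $0$. The start used in [7] is $\hat x^0=5$, $\Lambda^0=0$. With $\alpha^0=1$ we get $(x_1^1,x_2^1)=(2,6)$, $\hat x^1=4$ and $\Lambda^1=(-2,2)$. From then on the two subproblems coincide, and

$$x_1^{\nu+1}=x_2^{\nu+1}=\max\{0,\hat x^\nu-1/\alpha^\nu\}.$$

With $\alpha^\nu=1$, the agreement test stops at $3$. With $\alpha^\nu=2^\nu$, the infinite sequence converges to $3$.

## 4 Connection with Earlier Proofs

We compare our argument with three earlier routes to the theorem.

1. **The proof of Lagos [7].** The functions $G$ and $L_+^\nu$, their saddle-point properties and their subgradients are no longer needed. Our last step also fills a gap. In [7], convergence is inferred from the fact that successive differences tend to zero, which alone does not imply it. Measuring the distance from a cluster point is the classical remedy; see [13, 14].

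2. **Proofs through operators [1, 3, 15, 17, 20].** These rewrite the method as a proximal-point or fixed-point iteration and rely on a convergence analysis for such iterations. When the weight changes, so does the metric or the set of fixed points, and that change must be controlled. Our proof works on (5) and (6) as written, and a change of weight costs only the inequality $1/\alpha^{\nu+1}\le1/\alpha^\nu$.

3. **The direct proofs of Svaiter [19] and Lorenz and Tran-Dinh [9].** These have the same outline as ours: a descent inequality followed by a cluster point. To reach the inequality, they derive formulas for the primal and dual increments, bound the primal inner product and combine it with the dual one. They then expand both squared errors and complete a square to recover the residual; see (13)–(17) in [9]. Identity (3) replaces this sequence of steps. Neither increment appears in our proof.

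The results of [9, 19] are more general than Theorem 1, but the saving in item 3 does not come from our narrower setting. To see this, let $A$ and $B$ be monotone operators on a Hilbert space. A Douglas–Rachford step of size $t>0$ from $(u,w)$ to $(u^+,w^+)$ is given by

$$v+tg=u-tw,\quad g\in A(v),\qquad\qquad u^++tw^+=v+tw,\quad w^+\in B(u^+).$$

Suppose that $w^*\in B(u^*)$ and $-w^*\in A(u^*)$. Put $a=u-u^*$, $b=t(w-w^*)$ and $r=v-u$. Monotonicity of $A$ gives

$$\langle a+r,b+r\rangle=-t\langle v-u^*,g+w^*\rangle\le0.$$

Also, $a+b+r=(u^+-u^*)+t(w^+-w^*)$, and these two summands have a non-negative inner product because $B$ is monotone. So (3) gives

$$\|u^+-u^*\|^2+t^2\|w^+-w^*\|^2+\|v-u\|^2\le\|u-u^*\|^2+t^2\|w-w^*\|^2.$$

This is inequality (17) of [9] in full generality. For $t=1$ it is the one-step inequality of [19, Lemma 3.1].

## 5 Conclusions and Future Work

For convex, lower semicontinuous costs with a saddle point, and for positive, non-decreasing, bounded weights, convergence of the DPHA follows from identity (3) and compactness. Once the iterates and a saddle point exist, convexity is used only to obtain (7). Both (7) and the existence of a saddle point can fail when the subproblems are solved over a mixed-integer set, so our proof does not cover the heuristic version in [7]. Finding substitutes for these two properties when the first stage is binary is a natural next step.

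## References

[1] F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025, revised 2026.

[2] F. Atenas and C. Sagastizábal. A bundle-like progressive hedging algorithm. *Journal of Convex Analysis*, 30(2):453–479, 2023.

[3] G. Bareilles, Y. Laguel, D. Grishchenko, F. Iutzeler, and J. Malick. Randomized progressive hedging methods for multi-stage stochastic programming. arXiv:2009.12186, 2020.

[4] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1):1–122, 2011.

[5] B. S. He, H. Yang, and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *Journal of Optimization Theory and Applications*, 106(2):337–356, 2000.

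[6] S. Kontogiorgis and R. R. Meyer. A variable-penalty alternating directions method for convex optimization. *Mathematical Programming*, 83:29–53, 1998.

[7] F. Lagos. Scenario consensus algorithms for solving stochastic and dynamic problems. *Optimization Online*, August 2021.

[8] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6):964–979, 1979.

[9] D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765, version of September 2018.

[10] P. Mahey, S. Oualibouch, and Pham Dinh Tao. Proximal decomposition on the graph of a maximal monotone operator. *SIAM Journal on Optimization*, 5(2):454–466, 1995.

[11] R. R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

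[12] J. M. Mulvey and H. Vladimirou. Applying the progressive hedging algorithm to stochastic generalized networks. *Annals of Operations Research*, 31(1):399–424, 1991.

[13] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[14] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

[15] R. T. Rockafellar and R. J-B Wets. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16(1):119–147, 1991.

[16] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

[17] J. E. Spingarn. Partial inverse of a monotone operator. *Applied Mathematics and Optimization*, 10:247–265, 1983.

[18] B. F. Svaiter. On weak convergence of the Douglas–Rachford method. *SIAM Journal on Control and Optimization*, 49(1):280–287, 2011.

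[19] B. F. Svaiter. A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem. arXiv:1809.00967, 2018.

[20] M. Zhang, L. Yang, and J. Sun. A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities. arXiv:2611.13547, 2026.

## A Appendix

### A.1 Mathematical Proofs

*Proof of Proposition 3.* Since the primal and dual values are finite, each $f_k$ is finite somewhere and never equals $-\infty$. Consider the closed convex set

$$E_k=\{(x,s,y)\mid y\in\operatorname{conv}(\mathcal Y),\ W_ky\ge h_k-T_kx,\ c_k^\intercal y\le s\}.$$

The minimum defining $f_k$ is attained whenever it is finite. So the epigraph and the domain of $f_k$ are the projections of $E_k$ onto $(x,s)$ and onto $x$, restricted to $x\in\operatorname{conv}(\mathcal X)$. These projections are polyhedra if $\operatorname{conv}(\mathcal Y)$ is a polyhedron, and are closed and convex if it is compact. Hence $f_k$ is convex and lower semicontinuous, with a closed domain. It remains to show that there is no gap.

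In case (a), problem (1) is the linear program of minimizing $\sum_kp_ks_k$ subject to $(x_k,s_k)\in\operatorname{epi}f_k$ and $x_k=x$ for all $k$. By linear programming duality, the equations $x_k=x$ can be relaxed with multipliers $p_k\lambda_k$ without changing the optimal value. Since $x$ is free and that value is finite, $\sum_kp_k\lambda_k=0$. The relaxed value is therefore $\underline L^c(\Lambda)$ for some $\Lambda\in\mathcal D$.

In case (b), we use the minimax theorem [16]. It gives $\min_C\sup_D L=\sup_D\min_C L$ when $C$ is compact and convex, $D$ is convex, and $L:C\times D\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave and upper semicontinuous in its second. Take

$$C=\prod_k\operatorname{dom}f_k,\qquad D=\mathcal D,\qquad L(X,\Lambda)=\sum_kp_k\big(f_k(x_k)+\lambda_k^\intercal x_k\big).$$

If all $x_k$ equal $x$, the supremum over $\mathcal D$ is $P(x)$. Otherwise it is $+\infty$, as seen by taking $\lambda_k=t(x_k-\sum_ip_ix_i)$ with $t\to\infty$. The two sides of the minimax equality are thus the values of (1) and (2). □
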